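\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\bar x}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hz}{\mathring h}
\newcommand{\pz}{\mathring\phi}

\title{On the Power and Intractability of an Infinitely Wide\\ Neural Net That Learns Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a computer tell us what an infinitely wide neural net predicts after training? In the kernel regime it can, as \citet{arora} showed even for convolutional nets. Their kernels were less accurate than finite nets, however, and attention has since moved to the \emph{mean-field} and \emph{maximal update} ($\mu$P) limits, in which features are learned. No general method is known to evaluate these limits in polynomial time.

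This paper shows that no such method exists, under standard complexity assumptions. Approximating the predictions of an infinitely wide ReLU net after polynomially many steps of plain gradient descent is \emph{NP-hard} under randomized reductions, for one hidden layer and for residual nets of every depth. For fully-connected $\mu$P nets of every depth, it is as hard as learning parity with noise. The cause is the unusual learning power of the limit. An infinitely wide residual net beats the trivial predictor in polynomial time precisely when the labels correlate with the \emph{best} single neuron, whereas its tangent kernel needs correlation with a \emph{random} neuron. We also prove an unconditional separation: on parities, the infinitely wide net converges to the exact target, while nets of exponential width make no progress.
\end{abstract}

\section{Introduction}

Can a computer tell us what an infinitely wide neural net predicts after training? Infinite width is attractive because it replaces a large random system by a deterministic one. It is most useful when the deterministic system can be evaluated, and when it resembles nets that can be built.

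The Neural Tangent Kernel (NTK) of \citet{jacot} has both properties. \citet{arora} gave a polynomial-time exact algorithm for its convolutional version, and proved that fully-connected nets of polynomial width make nearly the same predictions as their NTK. They also found that the kernel loses to finite nets on CIFAR-10. They asked for a characterization of this gap, and for an understanding of infinitely wide nets with residual layers.

The usual explanation of the gap is that features do not change in the kernel limit. A different scaling keeps feature learning alive at infinite width. It is called mean-field for one hidden layer \citep{mei,cb} and $\mu$P for deep nets \citep{yanghu}. The equations of this limit are known, but they seem expensive to solve. This has led to sampling schemes \citep{bp} and to modified training rules with cheaper limits \citep{pilimit}. So we ask:
\begin{center}
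\emph{How powerful is an infinitely wide net that learns features, and can we compute with it?}
\end{center}

Our answer rests on one quantity. For labeled data $(x,y)\sim P$, write $\xb=(x,1)$, let $\sigma$ be the ReLU, and set
\begin{equation}\label{eq:gamma}
G(w)=\E[y\,\sigma(w\cdot\xb)],\qquad \gamma(P)=\max_{|w|=1}|G(w)|.
\end{equation}
A kernel responds to the mean square of $G$ over random $w$. An infinitely wide net also contains an exponentially small fraction of neurons that start near the maximizer. Under gradient descent these neurons grow exponentially fast, so they matter after only polynomial time. In effect, training runs an exhaustive search.

\paragraph{Our contributions.}
We study ReLU nets with Gaussian hidden weights and output weights initialized at zero. They are trained on the squared loss with a small constant learning rate, with no regularization, injected noise or resampling of neurons.

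For residual nets of any depth, we show that the time needed to improve on the zero predictor is polynomially related to $1/\gamma(P)$, for every distribution satisfying a mild anti-concentration condition (Theorem~\ref{thm:power}). This characterizes, at the level of weak learning, the gap between these nets and their tangent kernels. We deduce that approximating their predictions is NP-hard, already with one hidden layer (Theorem~\ref{thm:np}).

We then treat the $\mu$P limit of deep fully-connected nets, where dense Gaussian matrices couple the neurons of different layers. We control this limit for polynomially many steps and show that it detects noisy parities (Theorem~\ref{thm:mlp}). Finally, we solve the infinite-width dynamics on parities, and show that it reaches zero error while exponentially wide nets remain at the zero predictor (Theorem~\ref{thm:parity}).

\subsection{Notation}
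Unless stated otherwise, $x\in\R^d$, $|x|\le1$ and $|y|\le 1$, where $|\cdot|$ is the Euclidean norm. Put $D=d+1$ and $\hat w=w/|w|$, and let $e_i$ be the standard basis vectors. We take $\sigma'(z)=\ind\{z>0\}$ and call its value a \emph{gate}. The learning rate is $\eta$, and $t$ steps take \emph{time} $\eta t$. The letters $C$ and $c$ denote large and small positive absolute constants that may change between occurrences. For $z\in\{\pm1\}^d$, the parity on $S$ is $\chi_S(z)=\prod_{i\in S}z_i$.

\section{Related Work}

The idea that a few well-placed neurons grow and pull a homogeneous net away from a bad state is due to \citet{cb}, whose result is qualitative and assumes that the flow converges. \citet{wei} obtained polynomial time at infinite width by continually injecting fresh neurons. \citet{chizat} obtained rates by making directions move much more slowly than masses. These two papers are the closest precedents for our positive results. They reach global optima, but they modify the dynamics and treat one hidden layer. Our growth lemma uses the monotonicity of a normalized objective, in the spirit of \citet{lyu}.

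Finding the best neuron is known to be NP-hard \citep{bach}. This does not show that gradient descent is hard to \emph{simulate}, since gradient descent need not find that neuron. Our reduction combines the theorem of \citet{hastad}, standard amplification by products, and the Fourier view of neurons from \citet{barron}. To our knowledge, no hardness result was known for evaluating the infinite-width limit of unmodified gradient descent.

General bounds on the width needed to follow the mean-field limit grow exponentially with time \citep{mei}. Polynomial width suffices under conditions on curvature or loss decay \citep{gwb,gb}. \citet{wang} give examples that need exponential width, using a custom activation or a tuned atomic initialization. Our results concern ReLU with Gaussian initialization, and our hardness theorems exclude every algorithm. For Bayesian mean-field nets, in contrast, infinite and polynomial width learn the same targets \citep{vh}.

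\citet{abm} characterized the sparse functions that shallow mean-field nets learn from $O(d)$ samples, and \citet{malach} related the success of noisy gradient descent to weak learning by the tangent kernel. \citet{edelman} interpreted width as parallel search for sparse parities. \citet{ss} proved that a fixed parity is hard for perturbed gradient descent on finite nets. Equivariance of training, which we use to solve the parity dynamics, was used for lower bounds by \citet{ab}.

\section{Infinitely Wide Residual Nets}

In this section we define a residual net whose blocks are wide two-layer nets, following the mean-field scaling of \citet{lu}. We then describe what it learns and what this implies for computation.

A neuron has weights $(u,w)\in\R^D\times\R^D$. It starts at $(0,w_0)$, and we use $w_0$ as its label. Block $l$ contains a population $\mu_l$ of labels. For the \emph{infinitely wide net}, $\mu_l=\mathcal N(0,I/D)$. For the net of width $m$, $\mu_l$ is the empirical measure of $m$ draws from this Gaussian. The output is defined by
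\[
h^0=\xb,\qquad h^l=h^{l-1}+\frac1L\int u\,\sigma(w\cdot h^{l-1})\,d\mu_l\quad(1\le l\le L),\qquad f(x)=e_D\cdot h^L-1 .
\]
Backpropagation gives $b^L=e_D$ and $b^{l-1}=b^l+\frac1L\int (u\cdot b^l)\,\sigma'(w\cdot h^{l-1})\,w\,d\mu_l$. Let $\E_n$ be the average over $n$ training examples, and let $r=y-f(x)$. A step of gradient descent on the loss $\frac12\E_n r^2$ adds $\eta(V_u,V_w)$ to each neuron of block $l$, where
\begin{equation}\label{eq:gd}
V_u=\E_n\big[r\,\sigma(w\cdot h^{l-1})\,b^l\big],\qquad V_w=\E_n\big[r\,(u\cdot b^l)\,\sigma'(w\cdot h^{l-1})\,h^{l-1}\big].
\end{equation}
We write $f_t$ for the predictor after $t$ steps, so $f_0=0$. When $L=1$ we have $u=ae_D$ and $f(x)=\int a\,\sigma(w\cdot \xb)\,d\mu_1$. This is the usual mean-field, or $\mu$P, net with one hidden layer.

\paragraph{What the net learns.}
Because ReLU has a kink, we need the data not to concentrate near a hyperplane. For $\kappa\ge1$, call $P$ \emph{$\kappa$-spread} if $P(|v\cdot\xb|\le s)\le\kappa s$ for all unit $v$ and all $s\ge\eta$. Perturbing the inputs by noise of inverse-polynomial size makes any distribution $\poly(d)$-spread (Section~\ref{sec:tools}).

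\begin{thm}[Weak learning is governed by the best neuron]\label{thm:power}
Let $P$ be $\kappa$-spread, $L\ge1$, $T\ge1$, $0<\delta\le c/(\kappa T)$ and $\eta\le\delta^3$. Train the infinitely wide net on $n$ independent examples from $P$, where $n/\log n\ge CD\delta^{-20}$. With probability at least $0.99$ the following hold.
\begin{enumerate}
\item[(a)] Suppose $\gamma(P)\ge\gamma$ for some $\gamma\in(0,1]$, and
\[T\ge C\gamma^{-2}\big(D\log(2/\gamma)+\log L\big),\qquad \delta\le c\gamma^4/(\kappa T).\]
Then at some step $t\le T/\eta$, the training loss and the test loss are both at least $\delta^2/(8T)$ below their initial values.
\item[(b)] Suppose $\gamma(P)\le\delta^{10}$. Then $|f_t(x)|\le C\delta$ for all $|x|\le1$ and $t\le T/\eta$.
\end{enumerate}
\end{thm}

To interpret the theorem, let $\kappa=\poly(d)$. If $\gamma(P)\ge1/\poly(d)$, polynomially many examples and steps give an inverse-polynomial gain in test loss. If $\gamma(P)$ is smaller than every inverse polynomial, then over any polynomial time the predictions stay below any prescribed inverse polynomial, once $n$ and $1/\eta$ are large enough polynomials.

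For comparison, the tangent kernel of this net is $\E_{w_0}[\sigma(w_0\cdot\xb)\sigma(w_0\cdot\xb')]$. Kernel gradient descent on $P$ has $|f_t|\le C\eta t\,(\E_{w_0}G(w_0)^2)^{1/2}$, and its loss initially falls at rate $\E_{w_0}G(w_0)^2$. Feature learning therefore replaces an average over neurons by a maximum.

The criterion does not involve depth, and it marks a real limitation. Consider inner product mod $2$ on two strings of $d/2$ bits. Its sign matrix has orthogonal rows, so $|\E[ye^{i\omega\cdot x}]|\le2^{-d/4}$ for all $\omega$, also after adding input noise. Lemma~\ref{lem:fourier} gives $\gamma(P)\le C2^{-d/4}$, so part (b) applies at every depth.

\paragraph{Hardness of computing the predictions.}
The \emph{prediction problem} for an infinitely wide architecture is as follows. We are given a training set, a learning rate and an input $x$, all rational, together with $t$ and $1/\epsilon$ in unary. We must output $f_t(x)$ to within $\epsilon$ with probability at least $2/3$. In the kernel regime this takes polynomial time.

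\begin{thm}[The feature-learning limit is NP-hard]\label{thm:np}
Fix any $L\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the prediction problem for the infinitely wide residual net with $L$ blocks. This holds for inputs in the unit ball, labels $\pm1$, and an inverse-polynomial learning rate.
\end{thm}

No exponentially large or small number is involved, and the requested accuracy is of the kind that Monte Carlo methods normally deliver. The theorem thus excludes a general polynomial guarantee for any sampling scheme, including the numerical training of a finite net.

The proof of Theorem~\ref{thm:power} is in Section~\ref{sec:power}. For part (a), suppose the parameters barely move in mean square. Then each neuron of the last block climbs an almost fixed potential, and those near the best direction grow exponentially, which is a contradiction. For part (b), we expand the net to second order and show that no nearby parameters lower the loss enough to pay for the movement. The proof applies unchanged, with high probability, to all sufficiently wide finite nets. Theorem~\ref{thm:np} is proved in Section~\ref{sec:np}.

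\section{Infinitely Wide Fully-Connected Nets}\label{sec:mlpdef}

We now consider fully-connected nets with $L\ge2$ hidden layers in $\mu$P. We define the infinitely wide net by the limit equations of \citet{yanghu}, written in the operator form used by \citet{ccm} and \citet{ad}.

Let $H_0$ be the Euclidean input space. For $1\le l\le L$, layer $l$ is a separable space $H_l=L^2(\Omega_l)$ of random variables, with norm $\|\cdot\|$. A point of $\Omega_l$ is a neuron. Take linear isometries $Z_l:H_{l-1}\to H_l$ for $l\ge1$ and $Y_l:H_l\to H_{l-1}$ for $l\ge2$. Their ranges consist of centered jointly Gaussian variables, and the ranges of $Z_l$ and $Y_{l+1}$ are independent. The initial weights are
\[W^1_0=Z_1,\qquad W^l_0=Z_l+Y_l^*\quad(l\ge2),\qquad a_0=0\in H_L .\]
The adjoint $Y_l^*$ is the correction caused by using one Gaussian matrix in both the forward and the backward pass. On input $X$ the two passes are
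\begin{align*}
&\phi^0=X,&&h^l=W^l\phi^{l-1},&&\phi^l=\sigma(h^l),\qquad f(X)=\ip{a}{\phi^L},\\
&b^L=a,&&g^l=\sigma'(h^l)\,b^l,&&b^{l-1}=W^{l*}g^l .
\end{align*}
Step $t$ of SGD uses a fresh batch $I_t$ of $B$ examples $(X_p,y_p)$. With $r_p=y_p-f_t(X_p)$, it sets
\[a_{t+1}=a_t+\frac\eta B\sum_{p\in I_t}r_p\phi^L_p,\qquad W^l_{t+1}=W^l_t+\frac\eta B\sum_{p\in I_t}r_p\,g^l_p\otimes\phi^{l-1}_p .\]

\paragraph{Noisy parities.}
Let $S\subseteq\{1,\dots,d\}$ be uniformly random. An example has $z$ uniform on $\{\pm1\}^d$, and $y=\chi_S(z)$ with its sign flipped independently with probability $1/4$. The \emph{learning parity with noise (LPN) assumption} says that no polynomial-time algorithm distinguishes such examples from examples with independent uniform labels.

We set $x=z/(2\sqrt d)$ plus the small noise of Section~\ref{sec:tools}. Each of the $n=NB$ examples used in $N$ steps also receives a tiny coordinate of its own, which we call its \emph{tag}: the input is $X_p=(\xb_p,\tau e_p)\in\R^{D+n}$. This preprocessing does not depend on $S$.

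\begin{thm}[Deep $\mu$P nets detect noisy parities]\label{thm:mlp}
Fix $L\ge2$. There is a constant $K$ such that the following holds for $\eta=\tau=d^{-25}$, $N=d^{33}$ and $B=d^K$. With probability $1-o(1)$ as $d\to\infty$, there is a step $t<N$ at which
\begin{equation}\label{eq:detect}
\max_{p\in I_t}|f_t(X_p)|\le B^{-0.44}\qquad\text{and}\qquad \frac1B\sum_{p\in I_t}y_pf_t(X_p)\ge B^{-0.91}.
\end{equation}
With independent uniform labels, this has probability $o(1)$. Under the LPN assumption, no randomized polynomial-time algorithm solves the prediction problem for this net trained on a given sequence of batches.
\end{thm}

The predictions in \eqref{eq:detect} are made before the batch is used, so the correlation is on unseen data.

The new difficulty is that neurons interact through dense matrices. A perturbation that is tiny in mean square could be concentrated on the exponentially rare neurons that we need, and overwhelm them. We therefore need an estimate that holds at \emph{every} neuron. The backward signal in the first layer is a Gaussian plus a linear combination of past activations, with coefficients common to all neurons. We identify these coefficients by testing against the weights of the tags, a calculation in which rare neurons carry little weight. The result then applies to the rare neurons too. The proof is in Section~\ref{sec:mlp}.

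\section{An Exactly Solvable Example}

The gains above are inverse-polynomial. We now give a task on which the infinitely wide net learns the target completely, and the separation from finite width needs no complexity assumption. Use one hidden layer. Let $x=z/\sqrt d$ with $z$ uniform on $\{\pm1\}^d$, let $y=\chi_S(z)$, and run \eqref{eq:gd} on the whole distribution.

\begin{thm}[Infinite versus exponential width]\label{thm:parity}
Let $k=|S|\ge2$ be even, $Q=\binom dk$ and $\eta\le cd^{-10}$.
\begin{enumerate}
\item[(a)] The infinitely wide net has $f_t(z/\sqrt d)=\alpha_t\chi_S(z)$ for all $z$, where $\alpha_t<1$ and $\sum_{t\ge0}\eta(1-\alpha_t)\le Cd^4$.
\item[(b)] Suppose $T\ge1$ and $d(mT)^3\le c\sqrt Q$. With probability at least $0.99$, the net of width $m$ has $|f_t|\le Q^{-1/4}$ on all inputs for all $t\le T/\eta$.
\end{enumerate}
\end{thm}

Thus the fully-trained infinitely wide net is exactly the parity, and its error exceeds $\epsilon$ on at most $Cd^4/(\eta\epsilon)$ steps. For $k=d/2$, nets of width $2^{cd}$ learn nothing in time $2^{cd}$. The proof is in Section~\ref{sec:parity}.

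\section{Conclusion}

Efficient computation with infinitely wide nets does not survive the passage from kernels to feature learning. The feature-learning limit searches over all neurons in polynomial time, so its success on a task is not by itself evidence that a feasible net would succeed.

Our hardness results leave room for efficient evaluation on natural data. Our characterization concerns weak learning with small steps, and the exponents are far from optimized. For deep fully-connected nets we prove cryptographic hardness only. NP-hardness for these nets, and the right analogue of $\gamma(P)$, remain open.

\appendix

\section{Common Tools}\label{sec:tools}

\paragraph{Small noise.}
By \emph{small noise} we mean a vector with independent coordinates, each uniform on a symmetric rational grid of spacing at most $\eta$ spanning $[-d^{-2},d^{-2}]$. Adding it to inputs of norm at most $1/2$ gives, for $d\ge2$, a $Cd^{5/2}$-spread distribution. Indeed, if the first $d$ coordinates of a unit vector $v$ have norm at most $1/2$, then $|v\cdot\xb|\ge1/3$. Otherwise one of them has size at least $1/(2\sqrt d)$, and we condition on everything except the noise in that coordinate. The noise multiplies $\E[ye^{i\omega\cdot x}]$ by a factor of modulus at most $1$. This factor is at least $\cos1>1/2$ when $|\omega|\le d^{3/2}$.

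\paragraph{Two standard facts.}
A uniform unit vector in $\R^D$ lies within distance $s\le1$ of a given unit vector with probability at least $(s/3)^D$. Next, let $F(x,y)$ take values in a Hilbert space, with $|F|\le2$. For $n\ge2$ independent examples, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
\sup_A\big|(\E_n-\E)[F\,\ind\{x\in A\}]\big|\le C\sqrt{D\log n/n},
\end{equation}
where $A$ ranges over halfspaces and slabs. This is the Vapnik--Chervonenkis argument: symmetrize, count the $n^{O(D)}$ patterns by Sauer's lemma, and apply the bounded differences inequality to the norm of each signed sum.

\paragraph{Neurons and frequencies.}
For a signed measure $\nu$ on the unit ball, put $\gamma(\nu)=\max_{|w|=1}|\int\sigma(w\cdot\xb)\,d\nu|$ and $\hat\nu(\omega)=\int e^{i\omega\cdot x}d\nu$. We write $yP$ for the measure $A\mapsto\E[y\ind\{x\in A\}]$, so that \eqref{eq:gamma} is the case $\nu=yP$.

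\begin{lem}\label{lem:fourier}
Let $\nu$ have total variation at most $2$. Then
\[|\hat\nu(\omega)|\le C(1+|\omega|^2)\gamma(\nu),\qquad \gamma(\nu)\le C\sup_\omega|\hat\nu(\omega)|.\]
If $F:[-2,2]^2\to[-1,1]$ is $1$-Lipschitz and $w,w'$ are unit vectors, then $|\int F(w\cdot\xb,w'\cdot\xb)\,d\nu|\le C\gamma(\nu)^{1/5}$.
\end{lem}
\begin{proof}
A smooth $q$ on $[-1,1]$ satisfies $q(z)=q(-1)\sigma(1)+q'(-1)\sigma(z+1)+\int_{-1}^1q''(s)\sigma(z-s)\,ds$. Taking $q(z)=e^{i|\omega|z}$ and $z=\hat\omega\cdot x$ gives the first bound. On $[-2,2]$, $\sigma$ agrees with a continuous periodic piecewise linear function, whose Fourier coefficients are absolutely summable. This gives the second.

For the third, extend $F$ to a $C$-Lipschitz function supported in $[-3,3]^2$, and convolve with a Gaussian of scale $s\le1$. This changes $F$ by at most $Cs$, and the resulting Fourier transform is bounded by $Ce^{-s^2|\omega|^2/2}$. By the first bound, the integral is at most $C(s+\gamma(\nu)s^{-4})$. Now optimize $s$.
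\end{proof}

\paragraph{Growth of one neuron.}
Let $\Psi(x)$ take values in a Hilbert space $\mathcal H$, with $|\Psi|\le1$. For $\vartheta=(u,w)\in\mathcal H\times\R^D$ define $G_\Psi(w)=\E[y\Psi(x)\sigma(w\cdot\xb)]$ and
\[\Phi(\vartheta)=\ip u{G_\Psi(w)},\qquad\nabla\Phi(\vartheta)=\big(G_\Psi(w),\ \E[y\ip u{\Psi(x)}\sigma'(w\cdot\xb)\xb]\big).\]

\begin{lem}[Amplification]\label{lem:amp}
Let $P$ be $\kappa$-spread, $\gamma\in(0,1]$, $T\ge1$, $N=\lfloor T/\eta\rfloor$ and $(\xi+\kappa\eta)T\le c\gamma^4$. Let $\vartheta_0=(0,w_0)$ with $|G_\Psi(w_0)|\ge\gamma|w_0|>0$. Suppose that for $t<N$,
\[\vartheta_{t+1}=\vartheta_t+\eta(\nabla\Phi(\vartheta_t)+E_t),\qquad |w_t||E_t|\le\xi M_t^2,\qquad M_t=\max_{s\le t}|\vartheta_s|.\]
Then $|\vartheta_N|\ge c|w_0|\exp(c\gamma^2T)$.
\end{lem}
\begin{proof}
By homogeneity take $|w_0|=1$. Put $\gamma_0=|G_\Psi(w_0)|\le\sqrt2$ and $\rho(\vartheta)=\Phi(\vartheta)/|\vartheta|^2$. The map $G_\Psi$ is $\sqrt2$-Lipschitz. So while $|\vartheta_t-\vartheta_0|\le\gamma_0/10$, we have $|E_t|\le2\xi$ and each step has length at most $2\eta\gamma_0$. Hence this bound on $|\vartheta_t-\vartheta_0|$ holds up to $t_0=\lfloor1/(20\eta)\rfloor$. Both $u_{t_0}/(\eta t_0)$ and $G_\Psi(w_{t_0})$ are then within $\gamma_0/5$ of $G_\Psi(w_0)$. Their inner product is at least $\gamma_0^2/2$, which gives $\rho(\vartheta_{t_0})\ge\gamma^2/100$.

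We show by induction that from $t_0$ on, $\rho(\vartheta_t)\ge\gamma^2/200$ and $|\vartheta_t|$ increases. Assume this up to $t$. Then $M_t\le2|\vartheta_t|$. Since $|\Phi|\le\sqrt2|u||w|$, also $|w_t|\ge c\gamma^2|\vartheta_t|$, and so $|E_t|\le C\xi\gamma^{-2}|\vartheta_t|$. Euler's identity $\ip\vartheta{\nabla\Phi}=2\Phi$ gives
\[|\vartheta_{t+1}|^2\ge\big(1+4\eta\rho(\vartheta_t)-C\eta\xi\gamma^{-2}\big)|\vartheta_t|^2\ge(1+\eta\gamma^2/100)|\vartheta_t|^2 .\]
The same identity and Cauchy--Schwarz give
\[\ip{\nabla\rho}{\nabla\Phi}=|\nabla\Phi|^2/|\vartheta|^2-\ip\vartheta{\nabla\Phi}^2/|\vartheta|^4\ge0 .\]
Along the step, $w$ moves by at most $C\eta\gamma^{-2}|w_t|$. So the gate changes on a set of inputs of probability at most $C\kappa\eta\gamma^{-2}$, and $\nabla\rho$ changes by at most $C\kappa\eta\gamma^{-2}/|\vartheta_t|$. Integrating along the step,
\[\rho(\vartheta_{t+1})\ge\rho(\vartheta_t)-C\eta(\xi+\kappa\eta)\gamma^{-2}.\]
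These losses sum to at most $\gamma^2/200$. This closes the induction, and the growth bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{sec:power}

Write $\avg=\frac1L\sum_l\int d\mu_l$ for the average over all neurons. Let $\theta$ collect their weights, with $\|\theta\|^2=\avg(|u|^2+|w|^2)$. We use only two properties of the populations: $\|\theta_0\|^2\le2$, and a lower bound on the mass of one set, stated below.

Let $P_n$ be the empirical distribution. Apply \eqref{eq:vc} with $F=y\xb$ and $F=\xb$. With probability at least $0.99$ both suprema are at most $\delta^{10}$, and we work on this event. In particular, the signed measures $yP_n-yP$ and $P_n-P$ on inputs have $\gamma\le\delta^{10}$. Also, every slab $\{|\hat w\cdot\xb|\le C\delta\}$ has mass $O(\kappa\delta)$ under $P$ and $P_n$.

Call $\theta$ \emph{near} if $\|\theta-\theta_0\|\le\delta$. Then $\avg|u|^2\le\delta^2$ and $\avg|u||w|\le3\delta$. The residual branch of block $l$ has Lipschitz constant at most $\frac1L\int|u||w|\,d\mu_l$, and these constants sum to at most $3\delta$. So for near $\theta$ and $\theta'$, the discrete Gronwall inequality gives
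\begin{equation}\label{eq:basic}
|h^l-\xb|+|f|\le C\delta,\quad |b^l|\le C,\quad |h^l(\theta')-h^l(\theta)|\le C\|\theta'-\theta\|,\quad |V_u|\le C|w|,\quad|V_w|\le C|u|.
\end{equation}
Let $\ell_t$ be the training loss, $\epsilon_t=\|\theta_{t+1}-\theta_t\|$ the step length, and $\Lambda_t=\sum_{s<t}\epsilon_s$ the path length. At a near point, $\epsilon_t\le C\eta$.

\begin{lem}[Movement lowers the loss]\label{lem:descent}
If $\Lambda_t\le\delta$ and $\eta t\le T$, then $\ell_0-\ell_t\ge\Lambda_t^2/T-C\kappa\delta^3$.
\end{lem}
\begin{proof}
Fix a step $s<t$, and write $\Delta$ for changes during that step. For a neuron of block $l$ put $z=w\cdot h^{l-1}$. Then
\begin{align*}
\Delta[u\sigma(z)]&=\sigma(z)\Delta u+u\,\sigma'(z)(\Delta w\cdot h^{l-1}+w\cdot\Delta h^{l-1})+R,\\
R&=\Delta u\,\Delta[\sigma(z)]+u\,\sigma'(z)\,\Delta w\cdot\Delta h^{l-1}+u\big(\Delta[\sigma(z)]-\sigma'(z)\Delta z\big).
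\end{align*}
Pair with $b^l$ and sum over blocks. The terms in $\Delta h^{l-1}$ outside $R$ telescope, by the recursion for $b^l$. We obtain
\[\E_n[r\,\Delta f]=\epsilon_s^2/\eta+\E_n[r\avg(b^l\cdot R)].\]
By \eqref{eq:basic}, $|\Delta z|\le j:=C(|\Delta w|+\epsilon_s|w|)$, and $\avg j^2\le C\epsilon_s^2$. The first two terms of $R$ therefore contribute at most $C\epsilon_s^2$. The third is bounded by $|u|\,j\,\ind\{|z|\le j\}$, and we split the neurons in two groups.

If $|u|\le2|w|$, then $j\le C\eta|w|$. So $|z|\le j$ forces $|w\cdot\xb|\le C\delta|w|$, and these neurons contribute at most $C\kappa\delta^2\epsilon_s$.

For the others, note that $u\cdot V_u=w\cdot V_w$. Hence $|u|^2-|w|^2$, which starts nonpositive, rises by at most $|\Delta u|^2$ per step. It follows that
\[\avg\big[|u|^2\ind\{|u|>2|w|\}\big]\le\tfrac43\sum_{s'<s}\epsilon_{s'}^2\le C\eta\delta\le C\delta^4,\]
so these neurons contribute at most $C\delta^2\epsilon_s$.

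Finally, $|\Delta f|\le C\epsilon_s$ and $\epsilon_s\le C\delta^3$. Thus $\ell_s-\ell_{s+1}\ge\epsilon_s^2/\eta-C\kappa\delta^2\epsilon_s$. Sum over $s$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lem}[Near nets are controlled by single neurons]\label{lem:static}
Let $\theta$ be near, $|\nu|\le P+P_n$ and $\gamma(\nu)\le2\delta^{10}$. Then $|\int f\,d\nu|+|\int f^2d\nu|\le C\kappa\delta^3$.
\end{lem}
\begin{proof}
Put $A^l(x)=\frac1L\sum_{k\le l}\int u\,\sigma(w\cdot\xb)\,d\mu_k$. By \eqref{eq:basic}, $|A^l|\le C\delta$ and $h^l=\xb+A^l+O(\delta^2)$. Let $q(z)=\min(1,\sigma(z)/\delta)$. For $|\beta|\le C\delta$ we have
\[|\sigma(z+\beta)-\sigma(z)-\beta q(z)|\le|\beta|\,\ind\{|z|\le C\delta\}.\]
Use this with $z=\hat w\cdot\xb$ and $\beta=\hat w\cdot A^{l-1}$ in $f=\avg[(u\cdot e_D)\sigma(w\cdot h^{l-1})]$. We get
\[f=e_D\cdot A^L+\avg\big[(u\cdot e_D)\,q(\hat w\cdot\xb)\,w\cdot A^{l-1}\big]+R,\qquad\int|R|\,d|\nu|\le C\kappa\delta^3 .\]
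The first term has integral at most $C\delta\gamma(\nu)$. The second is a signed mixture, of total weight at most $C\delta^2$, of functions $q(\hat w\cdot\xb)\sigma(\hat w'\cdot\xb)$. By Lemma~\ref{lem:fourier}, each of these has integral at most $C\delta^{-1}\gamma(\nu)^{1/5}\le C\delta$. This bounds $\int f\,d\nu$. Lastly, $f^2=(e_D\cdot A^L)^2+O(\delta^3)$, and the square is a mixture of products of two neurons with total weight at most $C\delta^2$. Lemma~\ref{lem:fourier} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $N=\lfloor T/\eta\rfloor$. If $\Lambda_N>\delta$, let $t$ be the last step with $\Lambda_t\le\delta$. Then $\theta_t$ is near and $\Lambda_t\ge\delta/2$, so Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:drop}
\ell_0-\ell_t=\E_n[yf_t-f_t^2/2]\ge\delta^2/(4T)-C\kappa\delta^3 .
\end{equation}

(b) Here $\gamma(yP_n)\le2\delta^{10}$, so Lemma~\ref{lem:static} bounds the left side of \eqref{eq:drop} by $C\kappa\delta^3$. This contradicts $\kappa\delta T\le c$. Hence $\Lambda_N\le\delta$, and \eqref{eq:basic} gives the claim.

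(a) Suppose $\Lambda_N\le\delta$. In the last block, $b^L=e_D$. By \eqref{eq:vc}, \eqref{eq:basic} and the slab bound, each neuron of that block obeys the recursion of Lemma~\ref{lem:amp} with $\Psi\equiv e_D$ and $\xi=C\kappa\delta$. Consider the neurons with $|w_0|\ge1/2$ whose direction is within $\gamma/4$ of a maximizer in \eqref{eq:gamma}. They have $\mu_L$-mass at least $(c\gamma)^D$, and they satisfy $|G(w_0)|\ge\gamma|w_0|/2$. The lemma yields
\[\|\theta_N\|^2\ge cL^{-1}(c\gamma)^D\exp(c\gamma^2T)>9,\]
which is impossible for a near point. So $\Lambda_N>\delta$ and \eqref{eq:drop} holds. By Lemma~\ref{lem:static}, applied to $yP_n-yP$ and $P_n-P$, it also holds with $\E$ in place of $\E_n$. In both cases the right side is at least $\delta^2/(8T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:np}}\label{sec:np}

Consider a system of equations $z_iz_jz_k=b$ over $\{\pm1\}^d$, each in three distinct variables. Let $q(z)$ be the average of $b\,z_iz_jz_k$ over the equations. By the theorem of \citet{hastad}, for each fixed $\epsilon\in(0,1/4)$ it is NP-hard to distinguish $\max q\ge1-\epsilon$ (a yes instance) from $\max q\le\epsilon$ (a no instance). Take $\epsilon=2^{-700}$, and add unused variables so that $d$ is large. Since $q$ is multilinear and odd, $\max q$ is also the maximum of $|q|$ over $[-1,1]^d$.

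A \emph{draw} consists of a uniformly random equation, the vector $\pm e_i\pm e_j\pm e_k$ with independent uniform signs, and the label $b$. Take $m=\lceil\log_2d\rceil$ independent draws. Let $X$ be the sum of their vectors and $y$ the product of their labels. For all $\alpha\in\R^d$,
\[\E[ye^{i\alpha\cdot X}]=q(\cos\alpha_1,\dots,\cos\alpha_d)^m .\]
Let $x$ be $X/(4m)$ plus small noise. The resulting $P$ has $|x|\le1$ and is $Cd^{5/2}$-spread.

In a no instance, every Fourier coefficient of $yP$ is at most $d^{-700}$. Lemma~\ref{lem:fourier} gives $\gamma(P)\le d^{-690}$. In a yes instance, choose $\alpha\in\{0,\pi\}^d$ with $q(\cos\alpha)\ge1/2$. The frequency $\omega=4m\alpha$ has $|\omega|\le d$, and its coefficient is at least $2^{-m-1}\ge1/(4d)$. Lemma~\ref{lem:fourier} gives $\gamma(P)\ge d^{-4}$.

Set $T=d^{10}$ and $\eta=d^{-207}$, and draw $n=d^{1400}$ examples. In a yes instance, Theorem~\ref{thm:power}(a) applies with $\gamma=d^{-4}$ and $\delta=d^{-29}$. Since $\ell_0-\ell_t\le\max_i|f_t(x_i)|$, some $t\le T/\eta$ and $i\le n$ have $|f_t(x_i)|\ge d^{-68}/8$. In a no instance, Theorem~\ref{thm:power}(b) applies with $\delta=d^{-69}$, so all these values are at most $Cd^{-69}$. Each conclusion holds with probability at least $0.99$.

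Given an algorithm for the prediction problem, estimate all these polynomially many values to accuracy $d^{-69}$, taking medians of repeated runs. This decides the instance in randomized polynomial time. \qed

\section{Proof of Theorem~\ref{thm:mlp}}\label{sec:mlp}

In this section constants may depend on $L$, and $d$ is large. We write $A\lesssim A'$ or $A=O_*(A')$ if $|A|\le d^CA'$, with $C$ independent of $K$. The exponent $K$ is chosen last. Put $T=\eta N=d^8$ and $U=B^{-9/20}$.

Quantities with subscript $p$ are evaluated at the step where example $p$ is used. Their values at the initial weights are $\hz^l_p$ and $\pz^l_p$. A function of the range of $Z_l$ is annihilated by $Y_{l+1}^*$, so $\hz^l_p=Z_l\pz^{l-1}_p$. This is Gaussian with variance between $c$ and $C$.

A tag's weight is not updated before its example is used. Hence
\[h^1_p=w_t\cdot\xb_p+\tau\zeta_p\qquad(p\in I_t).\]
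Here $w_t$ is the random vector on $\Omega_1$ of weights on the first $D$ coordinates, and $\zeta_p=Z_1(0,e_p)$. The $\zeta_p$ and the coordinates of $w_0$ are independent standard Gaussians.

The law $P$ of $(x,y)$ given $S$ is $\kappa$-spread with $\kappa=Cd^{5/2}$. At the frequency $\omega=\pi\sqrt d\,\ind_S$ we have $e^{i\omega\cdot z/(2\sqrt d)}=i^{|S|}\chi_S(z)$. So $|\E[ye^{i\omega\cdot x}]|\ge1/4$, and $\gamma(P)\ge cd^{-2}$ by Lemma~\ref{lem:fourier}.

\subsection{Test vectors and typical data}

Fix at most three examples. Consider the smallest family of subspaces of $H_0,\dots,H_L$ that contains $H_0$ and is closed under the maps $Z_l$, $Y_l$ and multiplication by the initial gates of these examples. We call its elements \emph{light}. The initial activations of the chosen examples are light.

\begin{lem}\label{lem:light}
The maps $W^l_0$ and $W_0^{l*}$ preserve lightness. A light $v\in H_l$, $l\ge1$, has $\|v\|_{L^4}\lesssim\|v\|$.
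\end{lem}
\begin{proof}
The gates partition $\Omega_l$ into at most eight events $A$. By minimality, a light vector has the form $v=\sum_A\ind_A\xi_A$ with $\xi_A=Z_lv_A+Y_{l+1}v_A'$ and $v_A,v_A'$ light. (The second term is absent for $l=L$.) By independence, $Y_{l+1}^*(\ind_A\xi_A)=\Pr(A)v'_A$. Likewise $Z_l^*(\ind_A\xi_A)$ lies in the span of $v_A$ and the chosen $\pz^{l-1}_p$, because $Z_l$ maps vectors orthogonal to that span to variables independent of $\ind_A\xi_A$. This proves the first claim.

The covariance matrix of the chosen $\hz^1_p$ is at least $\tau^2I$. The projection of $\sigma(\hz^l_p)$ on the range of $Z_l$ is $\hz^l_p/2$, so the covariance in each layer is at least a quarter of the previous one. It thus lies between $c\tau^2I$ and $CI$. The Gaussian density is then at least $c$ on the ball of radius $\tau$, so $\Pr(A)\ge c\tau^3$. A nonzero centered Gaussian $\xi$ has $\Pr(|\xi|\le s\|\xi\|)\le s$, which gives $\|\ind_A\xi\|^2\ge(\Pr(A)/2)^3\|\xi\|^2$. Hence $\|\xi_A\|\lesssim\|v\|$ for every $A$, and the second claim follows.
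\end{proof}

For an example $q$ and $\lambda\in\R^n$, define the test vectors
\[\psi^1=\sum_p\lambda_p\zeta_p,\qquad\psi^l=\sigma'(\hz^l_q)\,Z_l\psi^{l-1}=\sigma'(\hz^l_q)\,W^l_0\psi^{l-1}\quad(l\ge2).\]
They are light for any choice of examples that includes $q$, and $\|\psi^l\|\le|\lambda|$. For a tuple $\Xi=(\Xi^l)_l$ of Hilbert--Schmidt weight perturbations, define the initial Jacobian by $J^0_p=0$ and
\begin{equation}\label{eq:jac}
J^l_p\Xi=\sigma'(\hz^l_p)\big(\Xi^l\pz^{l-1}_p+W^l_0J^{l-1}_p\Xi\big).
\end{equation}
Its operator norm is at most $C$.

For $p\ne q$, the number
\[k(x_p,x_q)=\prod_{l=2}^L\Pr(\hz^l_p>0,\ \hz^l_q>0)\]
is a continuous function of $x_p$ and $x_q$ alone. Each factor is $1/4$ plus the covariance of two gates. That covariance is a positive semidefinite kernel in $x$: give each point many copies with distinct tags, average their gates, and let the number of copies tend to infinity. So $k-4^{1-L}$ is positive semidefinite. We may therefore write $k(x,x')=\ip{\Psi(x)}{\Psi(x')}$, where $|\Psi|\le1$ and one coordinate of $\Psi$ is the constant $2^{1-L}$. In particular $|G_\Psi|\ge2^{1-L}|G|$.

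\begin{lem}\label{lem:data}
With probability $1-o(1)$, every batch $I_s$ has the following properties.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:vc} holds on the batch, with $B$ in place of $n$, for $F=\xb$ and $F=y\Psi(x)\otimes\xb$.
\item[(ii)] $\|\frac1B\sum_{i\in I_s}y_i\pz^L_i\|\le U$.
\item[(iii)] $\|\frac1B\sum_{i\in I_s}y_iJ^L_iJ_p^{l*}\psi^l\|\le B^{-1/3}|\lambda|$ for all $l$, all $\lambda$, and all $p,q$ in later batches.
\end{enumerate}
\end{lem}
\begin{proof}
Property (i) fails with probability at most $2N/B$. For the others we use Bessel's inequality: if a Hilbert-valued function $A$ does not depend on $S$, then
\[\E_S\big|\E[yA(x)\mid S]\big|^2\le2^{-d}\,\E|A(x)|^2 .\]
So the norm in (ii) has mean square at most $C/B+C2^{-d}$, and (ii) fails for some batch with probability at most $CNB^{-1/10}$.

For (iii), condition on $x_p$ and $x_q$, which are independent of $S$ and of the batch. The maps $A_i:\lambda\mapsto J^L_iJ^{l*}_p\psi^l$ have operator norm at most $C$ and Hilbert--Schmidt norm at most $C\sqrt n$. By Bessel and Markov, all the means $\E[y_iA_i\mid S]$ have norm at most $1/B$, except with probability $\poly(d)2^{-d}$.

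Given also $S$, the $y_iA_i$ are independent. Fixed $m_1\times m_2$ matrices of norm at most $C$ satisfy $\E\|\sum_{i\le B}\pm A_i\|\le C\sqrt{2B\log(m_1+m_2)}$ for independent signs \citep[Theorem 4.1.1]{tropp}. The ranges of our $A_i$ span at most $nB$ dimensions. So by symmetrization, the centered average has expected norm at most $C\sqrt{\log n/B}$. By bounded differences, its norm exceeds $B^{-1/3}/2$ with probability at most $\exp(-cB^{1/3})$. A union bound over $s,l,p,q$ finishes the proof.
\end{proof}

We fix such data from now on. Until the last step, probabilities refer to the spaces $\Omega_l$.

\subsection{The backward signal at every neuron}

Suppose, for a contradiction, that $\|a_t\|\le U$ for all $t\le N$. Write $\Delta_t=(W^l_t-W^l_0)_l$. Induction over steps and layers gives
\begin{equation}\label{eq:small}
\|\Delta_t\|_{\rm HS}+\|h^l_p-\hz^l_p\|\le CTU,\qquad |f_t(X_p)|+\|b^l_p\|\le CU\qquad(p\in I_t).
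\end{equation}
Let $F^l_p\subseteq\Omega_l$ be the set where the gate differs from its initial value. On this set, $|\hz^l_p|\le U^{2/3}$ or $|h^l_p-\hz^l_p|\ge U^{2/3}$. So $\Pr(F^l_p)\lesssim U^{2/3}$. By H\"older's inequality and Lemma~\ref{lem:light},
\begin{equation}\label{eq:flip}
\|\ind_{F^l_p}v\|\lesssim U^{1/6}\|v\|\qquad\text{for light }v.
\end{equation}

Although features may move by about $U$ in norm, the next lemma shows that they move much less along the test vectors.

\begin{lem}\label{lem:still}
Let $q\in I_t$, and let $p$ belong to a batch $I_{t'}$ with $t'\le t$. Then $|\ip{\phi^l_p-\pz^l_p}{\psi^l}|\lesssim U^{7/6}|\lambda|$ for all $l$.
\end{lem}
\begin{proof}
Write $\Delta=\Delta_{t'}$ and $R^l=\phi^l_p-\pz^l_p-J^l_p\Delta$. Then $R^0=0$ and
\[R^l=\big[\phi^l_p-\pz^l_p-\sigma'(\hz^l_p)(h^l_p-\hz^l_p)\big]+\sigma'(\hz^l_p)\Delta^l(\phi^{l-1}_p-\pz^{l-1}_p)+\sigma'(\hz^l_p)W^l_0R^{l-1}.\]
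The bracket is supported on $F^l_p$ and has norm $O_*(U)$. The middle term has norm $O_*(U^2)$. If $v$ is light for $\{p,q\}$, then so is $W_0^{l*}(\sigma'(\hz^l_p)v)$. By \eqref{eq:flip} and induction on $l$, we get $|\ip{R^l}v|\lesssim U^{7/6}\|v\|$ for all such $v$.

It remains to bound $\ip\Delta\Xi$ for $\Xi=J_p^{l*}\psi^l$. Each component of $\Xi$ has the form $v^j\otimes\pz^{j-1}_p$, where $v^j$ is light for $\{p,q\}$ and $\|v^j\|\le C|\lambda|$. Define $\tilde J_i$ as in \eqref{eq:jac}, but with the weights, gates and activations current when example $i$ is used. The update rule gives
\[\ip\Delta\Xi=\sum_{s<t'}\frac\eta B\sum_{i\in I_s}r_i\ip{a_s}{\tilde J^L_i\Xi}.\]
In the recursion for $J_i\Xi$, every vector that is multiplied by a gate is light for $\{p,q,i\}$. So \eqref{eq:small}, \eqref{eq:flip} and induction on the layer give $\|\tilde J^L_i\Xi-J^L_i\Xi\|\lesssim U^{1/6}|\lambda|$. Also $|r_i-y_i|\le CU$. By Lemma~\ref{lem:data}(iii), $|\ip\Delta\Xi|\lesssim U(B^{-1/3}+U^{1/6})|\lambda|\lesssim U^{7/6}|\lambda|$.
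\end{proof}

Write $I_{<t}$ and $I_{\le t}$ for the corresponding unions of batches. Define the random vector
\[u_t=\frac\eta B\sum_{p\in I_{<t}}y_p\,\phi^1_p\,\Psi(x_p)\]
on $\Omega_1$. It will act as the outgoing weight of a first-layer neuron.

\begin{lem}\label{lem:response}
For $q\in I_t$, almost surely on $\Omega_1$,
\[\big|b^1_q-Y_2g^2_q-\ip{u_t}{\Psi(x_q)}\big|\lesssim B^{-1/40}\max_{p\in I_{\le t}}|\phi^1_p| .\]
\end{lem}
\begin{proof}
We first show that there are real numbers $\beta_p$ with
\begin{equation}\label{eq:span}
b^1_q=Y_2g^2_q+\sum_{p\in I_{\le t}}\beta_p\phi^1_p .
\end{equation}
We claim that every vector computed in $H_l$ is a function of the variables $Z_l\phi^{l-1}_p$ and $Y_{l+1}g^{l+1}_p$ whose arguments have already been computed. For such a vector, Gaussian independence shows that its image under $Z_l^*$ lies in the span of those $\phi^{l-1}_p$. Its image under $Y^*_{l+1}$ lies in the span of those $g^{l+1}_p$. The learned parts of the weights have ranges in the same spans. The claim follows by induction in the order of computation, and it gives \eqref{eq:span}.

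We now compute $\ip{b^1_q}{\psi^1}$ in two ways. The variable $Y_2g^2_q$ is orthogonal to $\psi^1$, and Gaussian integration by parts gives $\ip{\pz^1_p}{\psi^1}=\tau\lambda_p/2$. So by \eqref{eq:span} and Lemma~\ref{lem:still},
\begin{equation}\label{eq:way1}
\ip{b^1_q}{\psi^1}=\frac\tau2\sum_p\beta_p\lambda_p+O_*\big(U^{7/6}|\beta|_1|\lambda|\big).
\end{equation}

For the second way, move the backward pass to the other side of the inner product. Then use \eqref{eq:small} and \eqref{eq:flip} to replace its weights and gates by their initial values. This gives $\ip{b^1_q}{\psi^1}=\ip{a_t}{\psi^L}+O_*(U^{7/6}|\lambda|)$. Suppose now that $\lambda_q=0$. By induction $\ip{\pz^l_q}{\psi^l}=0$, so $Z_l\psi^{l-1}$ is independent of $\hz^l_q$. For $p\neq q$, integration by parts in that variable gives
\[\ip{\pz^l_p}{\psi^l}=\Pr(\hz^l_p>0,\ \hz^l_q>0)\,\ip{\pz^{l-1}_p}{\psi^{l-1}}.\]
Put $\beta^\circ_p=\frac\eta Br_pk(x_p,x_q)$ for $p\in I_{<t}$, and $\beta_p^\circ=0$ otherwise. Expand $a_t=\frac\eta B\sum_{p\in I_{<t}}r_p\phi^L_p$ and use Lemma~\ref{lem:still} with $l=L$. We find
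\begin{equation}\label{eq:way2}
\ip{b^1_q}{\psi^1}=\frac\tau2\sum_p\beta^\circ_p\lambda_p+O_*\big(U^{7/6}|\lambda|\big)\qquad(\lambda_q=0).
\end{equation}

Compare \eqref{eq:way1} and \eqref{eq:way2}, taking $\lambda_p=\operatorname{sign}(\beta_p-\beta^\circ_p)$ for $p\ne q$. For the remaining coefficient, use \eqref{eq:way1} with $\lambda=e_q$ and $\|b^1_q\|\le CU$. Since $n=NB$ and $|\beta^\circ|_1\le2T$, we obtain
\[|\beta-\beta^\circ|_1\lesssim\sqrt n\,U^{7/6}(1+|\beta|_1)+U\lesssim B^{-1/40}\big(1+|\beta-\beta^\circ|_1\big).\]
For large $K$ this implies $|\beta-\beta^\circ|_1\lesssim B^{-1/40}$. Replacing $r_p$ by $y_p$ changes $\beta^\circ$ by at most $CTU$ in $\ell_1$. Substituting in \eqref{eq:span} proves the lemma.
\end{proof}

\subsection{Growth and detection}

Let $\mathcal E\subseteq\Omega_1$ be the event that $|w_0|\ge1$, that $\hat w_0$ is within $\gamma(P)/4$ of a fixed maximizer in \eqref{eq:gamma}, and that $|\zeta_p|\le d$ and $|Y_2g^2_p|\le dU$ for all $p$. The last conditions concern Gaussians that are independent of $w_0$ and have standard deviations $1$ and at most $CU$. They hold together with probability at least $1/2$. Hence $\Pr(\mathcal E)\ge\exp(-Cd\log d)$.

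On $\mathcal E$ put $\vartheta_t=(u_t,w_t)$ and $M_t=\max_{s\le t}|\vartheta_s|\ge1$. Then $|\phi^1_p|\le2M_t$ for $p\in I_{\le t}$. The updates are
\[u_{t+1}=u_t+\frac\eta B\sum_{q\in I_t}y_q\Psi(x_q)\sigma(w_t\cdot\xb_q+\tau\zeta_q),\qquad
w_{t+1}=w_t+\frac\eta B\sum_{q\in I_t}r_qb^1_q\,\sigma'(w_t\cdot\xb_q+\tau\zeta_q)\,\xb_q .\]
By Lemma~\ref{lem:response}, $r_qb^1_q=y_q\ip{u_t}{\Psi(x_q)}+O_*(B^{-1/40}M_t)$. Dropping $\tau\zeta_q$ changes each activation by at most $\tau d$. By Lemma~\ref{lem:data}(i), it changes the gate on at most a fraction $\kappa(\tau d/|w_t|+\eta)+O_*(B^{-1/2})$ of the batch. The same lemma lets us replace batch averages by expectations, at a cost of $O_*(B^{-1/2}M_t)$. So $\vartheta_t$ satisfies the recursion of Lemma~\ref{lem:amp} with
\[\xi=C\kappa(\tau d+\eta)+O_*(B^{-1/40})\le d^{-21}.\]
The lemma applies with $\gamma=d^{-3}$ and gives $|\vartheta_N|\ge c\exp(cd^2)$ on $\mathcal E$. There we also have $|\vartheta_N|\le CT\max_t|w_t|$. Hence $\max_t|w_t|$ has $L^2$ norm at least $\exp(cd^2-Cd\log d)$. But by \eqref{eq:small} each increment of $w_t$ has $L^2$ norm at most $C\eta U$, so this norm is at most $\sqrt D+CTU$. This is the desired contradiction.

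There is thus a first $t_*\le N$ with $\|a_{t_*}\|>U$. The bounds \eqref{eq:small} hold for $t<t_*$. Together with Lemma~\ref{lem:data}(ii), they give $\|a_{t+1}-a_t\|\le C\eta TU$ for those $t$. Therefore
\[U^2<\|a_{t_*}\|^2\le\sum_{t<t_*}\frac{2\eta}B\sum_{p\in I_t}r_pf_t(X_p)+C\eta T^3U^2 .\]
Here $\eta T^3=1/d$ and $r_pf_t(X_p)\le y_pf_t(X_p)$. So some $t<t_*$ has $\frac1B\sum_{p\in I_t}y_pf_t(X_p)\ge U^2/(4T)$, while $|f_t(X_p)|\le CU$ on that batch. For large $K$ this is \eqref{eq:detect}.

Suppose instead that the labels are independent and uniform. Then the labels of $I_t$ are independent of the predictions on $I_t$. By Hoeffding's inequality, \eqref{eq:detect} holds at some step with probability at most $N\exp(-cB^{0.06})$, even if both of its bounds are relaxed by a factor of $3$. Estimating every $f_t(X_p)$ to accuracy $1/B$ therefore distinguishes the two cases. \qed

\section{Proof of Theorem~\ref{thm:parity}}\label{sec:parity}

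Write $\chi=\chi_S$ and $\nabla G(w)=\E[\chi\,\sigma'(w\cdot\xb)\xb]$. Then $G(w)=w\cdot\nabla G(w)$ and $|\nabla G|\le\sqrt2$.

\paragraph{Symmetry.}
For $s\in\{\pm1\}^d$ let $R=\operatorname{diag}(s,1)$. Then $\nabla G(Rw)=\chi(s)R\nabla G(w)$. We claim that $w_t(Rw_0)=Rw_t(w_0)$ and $a_t(Rw_0)=\chi(s)a_t(w_0)$ for all $s$. If this holds at step $t$, invariance of the Gaussian shows that flipping the input signs by $s$ multiplies $f_t$ by $\chi(s)$. So $f_t=\alpha_t\chi$ on the cube, with $\alpha_t=\int a_tG(w_t)\,d\mu_1$. The update becomes
\begin{equation}\label{eq:par}
a_{t+1}=a_t+\eta_tG(w_t),\qquad w_{t+1}=w_t+\eta_ta_t\nabla G(w_t),\qquad\eta_t=\eta(1-\alpha_t),
\end{equation}
and it preserves the claim.

\paragraph{An invariant cone.}
Let $w^*=(\ind_S,0)/\sqrt k$ and $\Sigma=\sum_{i\in S}z_i$, an even integer. On $\{\Sigma=0\}$ the parity equals $\chi_0=(-1)^{k/2}$. Let $\Sigma'$ be the sum without two of its terms, $z_i$ and $z_j$. Averaging $z_iz_j|\Sigma|$ over these two gives $\ind\{\Sigma'=0\}$. Since $\E[\chi\xb]=0$, it follows that
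\[G(w^*)=-\chi_0\lambda,\qquad\lambda:=\frac{\Pr(\Sigma'=0)}{2\sqrt{kd}}\in\Big[\frac1{2d^2},\frac1{2\sqrt{kd}}\Big].\]
Write $w=bw^*+v$ with $v\perp w^*$, and suppose $b>0$ and $|v|\le\lambda b/2$. Then $w\cdot\xb$ has the sign of $\Sigma$ whenever $\Sigma\ne0$. The vector $\frac12\E[\chi\operatorname{sign}(\Sigma)\xb]$ is parallel to $w^*$ by symmetry, so it equals $G(w^*)w^*$. Hence
\[-\chi_0\nabla G(w)=\lambda w^*-j(v),\qquad j(v)=\E\big[\ind\{\Sigma=0\}\big(\sigma'(v\cdot\xb)-\tfrac12\big)\xb\big].\]
Here $j\perp w^*$, $|j|\le1$ and $j\cdot v\ge0$. After multiplying $a$ by $-\chi_0$, the step \eqref{eq:par} reads
\[a'=a+\eta_t(\lambda b-j\cdot v),\qquad b'=b+\eta_t\lambda a,\qquad v'=v-\eta_ta\,j .\]
Suppose also that $0\le a\le b$ and $0\le\eta_t\le\lambda^3/2$. Then $a'\ge a$, $b'-a'\ge(1-\eta_t\lambda)(b-a)\ge0$, and
\[|v'|^2\le|v|^2+\eta_t^2a^2\le\tfrac14\lambda^2(b^2+2\eta_t\lambda ab)\le\tfrac14\lambda^2b'^2 .\]
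So the cone $\{0\le a\le b,\ |v|\le\lambda b/2\}$ is invariant. Inside it, $a'+b'\ge(1+\eta_t\lambda/2)(a+b)$.

Every neuron with $|\hat w_0-w^*|\le\lambda/4$ starts in the cone, with $b\ge|w_0|/2$. Put $M_t=\int(a_t^2+|w_t|^2)\,d\mu_1$ and $\tau_t=\sum_{s<t}\eta_s$. As long as all earlier $\eta_s$ lie in $[0,\lambda^3/2]$,
\begin{equation}\label{eq:mass}
M_t\ge\tfrac18(\lambda/12)^D\exp(\lambda\tau_t/2).
\end{equation}

\paragraph{Proof of (a).}
We have $M_0=1$. For $0\le\eta_t\le1$, \eqref{eq:par} gives
\[|\alpha_t|\le M_t,\qquad|\alpha_{t+1}-\alpha_t|\le4\eta_tM_t,\qquad M_{t+1}\le(1+2\eta_t^2)M_t+4\eta_t\alpha_t .\]
Choose $A=Cd^4$ so that the right side of \eqref{eq:mass} exceeds $10A$ whenever $\tau_t\ge A-1$. We show by induction that $\alpha_t<1$, $M_t\le10A$ and $\tau_t\le A-1$.

Assume this up to $t$. Then $0<\eta_s\le11\eta A\le\lambda^3/2$ for $s\le t$. So $\tau_{t+1}\le A$ and $\sum_{s\le t}\eta_s^2\le11\eta A^2\le1/4$. It follows that $M_{t+1}\le e^{1/2}(1+4A)\le10A$. Then \eqref{eq:mass} forces $\tau_{t+1}\le A-1$. Lastly, $1-\alpha_{t+1}\ge(1-\alpha_t)(1-40\eta A)>0$. The bound on $\tau_t$ for all $t$ is claim (a).

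\paragraph{Proof of (b).}
By Parseval's identity and invariance of the Gaussian under permutations, $\E_{w_0}|\nabla G(w_0)|^2\le2/Q$. Put $\rho=Q^{-1/2}$. For $|w-w_0|\le\rho$,
\[|\nabla G(w)|\le|\nabla G(w_0)|+\sqrt2\,P(|w_0\cdot\xb|\le\sqrt2\rho).\]
The right side has mean at most $C\sqrt{d/Q}$ over $w_0$. By Markov's inequality, with probability at least $0.99$ it is at most $\Gamma=Cm\sqrt{d/Q}$ for all $m$ neurons, and $\avg|w_0|^2\le C$.

Suppose every neuron has stayed within $\rho$ of its initial $w_0$ up to step $t\le T/\eta$. The vector of output weights obeys $a_{s+1}=(I-\eta H_s)a_s+\eta G(w_s)$. Here $H_s$ is the Gram matrix of the activations divided by $m$, so $0\preceq H_s\preceq CI$ and $I-\eta H_s$ is a contraction. Hence $(\avg a_s^2)^{1/2}\le CT\Gamma$ for $s\le t$. This gives $|f_s|\le CT\Gamma$, and $|a_s|\le C\sqrt m\,T\Gamma$ for each neuron. Each neuron therefore satisfies
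\[|w_{t+1}-w_0|\le CT\cdot\sqrt m\,T\Gamma\cdot(\Gamma+T\Gamma)\le Cm^{5/2}T^3d/Q\le\rho .\]
By induction the supposition holds throughout. Finally, $|f_t|\le CmT\sqrt{d/Q}\le Q^{-1/4}$, because $d(mT)^3\le c\sqrt Q$. \qed

\end{document}
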